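\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cau}{\mathcal{C}}

\begin{document}

\title{Sharp lower bound on the integrated variance of the number of relevant
directions for real i.i.d.\ isotropic data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $N_+(\zeta)$ be the number of eigenvalues of $X^TX$ above $N\zeta$, where $X$
is a real $M\times N$ data matrix and $M/N\to\gamma\in(0,\infty)$. For almost
square Gaussian white noise, Majumdar and Vivo found that $N_+$ has variance
$\pi^{-2}\ln N$ to leading order. We prove that, after integration over the
threshold, no other distribution of i.i.d.\ isotropic rows does better. The
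infimum of $\int\Var N_+(\zeta)\,d\zeta$ over all such distributions is
$(4\sqrt\gamma/\pi^2+o(1))\ln N$, and Wishart matrices attain it asymptotically.
The coordinates of a row may depend on each other arbitrarily, and no moment
beyond the second is assumed. The lower bound extends to rows whose second-moment
matrix has a limiting spectral distribution and eigenvalues bounded away from $0$
and $\infty$. The factor $4\sqrt\gamma$ is then replaced by the length of the
corresponding Mar\v cenko-Pastur bulk.
\end{abstract}

\maketitle

Principal Component Analysis (PCA) compresses a table $X$ of $M$ observations of
$N$ variables by keeping some of the eigenvectors of $X^TX$. Rules of
Kaiser-Guttman type keep those whose eigenvalues exceed a threshold $N\zeta$. The
number $N_+(\zeta)$ of retained directions is random, so an observed value can be
weighed against a model only if one knows how much it fluctuates under that model.

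Majumdar and Vivo~\cite{MV} used a Coulomb gas to compute the distribution of
$N_+$ for Gaussian white noise (the Wishart model) with $M-N=O(1)$. For real data
they obtained $\Var N_+(\zeta)\sim\pi^{-2}\ln N$ at every threshold inside the
spectrum. Independent eigenvalues would give a variance of order $N$, so this is a
very narrow benchmark. They closed by asking about rectangular matrices and about
better criteria based on null random matrices. Can a different model of the noise,
still with independent observations, give an even more stable count?

The logarithmic law goes back to Dyson and Mehta~\cite{DM}, and has been studied
further for Wishart matrices in~\cite{Su,MMSV}. Dallaporta~\cite{Dal} bounded the
variances of the eigenvalues from above for independent entries matching four
Gaussian moments. For Wigner matrices, Gaussian fluctuations and tail bounds on
the scale $\sqrt{\ln N}$ are known without moment matching~\cite{BM,LS,BLZ}. For
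rows with dependent coordinates, the global~\cite{BZ} and local~\cite{MM}
Mar\v cenko-Pastur (MP) laws hold when quadratic forms of a row concentrate, and
Yaskov~\cite{Yas} proved a converse at the global scale. A general coupling method
for bounding the order of fluctuations from below appears in~\cite{Cha}. None of
these works determines the smallest variance that a distribution of rows can
produce.

In this Letter we solve this extremal problem for real isotropic data, to leading
order and for the variance integrated over $\zeta$. There is no joint density of
eigenvalues to start from, and the MP law itself may fail. We use instead the
variance decomposition of Hoeffding~\cite{Hoe} and Efron-Stein~\cite{ES}, and
bound its terms from below by those of a harmonic series. The physical picture is
that of Altshuler and Shklovskii~\cite{AS}, in which level fluctuations are a sum
over diffusion modes and one universal mode is always present.

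Our results are as follows. The rows of $X$ are $\sqrt N x_1,\dots,\sqrt N x_M$,
so that $N_+(\zeta)$ counts the eigenvalues of $W=\sum_jx_jx_j^T$ above
$\zeta>0$. We assume:
\begin{itemize}
\item[(i)] $M/N\to\gamma\in(0,\infty)$, and the $x_j\in\mathbb R^N$ are i.i.d.,
with a law that may depend on $N$;
\item[(ii)] $\E x_jx_j^T=\Sigma/N$, where the eigenvalues of $\Sigma$ lie in a
fixed compact subset of $(0,\infty)$ and their empirical distribution $H_N$
converges weakly to some $H$.
\end{itemize}
The rows are \emph{isotropic} if $\Sigma$ is the identity. For $\im z>0$ the MP
equation
\begin{equation}\label{MP}
z=-\frac1w+\int\frac{t\,dH(t)}{1+\gamma tw}
\end{equation}
has a unique solution $w(z)$ in the upper half-plane, and $w$ is the Stieltjes
transform of a probability measure~\cite{SB}. By~\cite{SC}, $w$ extends
continuously to $(0,\infty)$. Moreover, for $\zeta$ in the \emph{bulk}
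$\I=\{\zeta>0:\im w(\zeta)>0\}$, the value $w(\zeta)$ is the only solution of
\eqref{MP} at $z=\zeta$ in the upper half-plane. In the isotropic case
$\I=((1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2)$, which has length $|\I|=4\sqrt\gamma$.
Set
\[
V(J)=\int_J\Var N_+(\zeta)\,d\zeta,\qquad V=V((0,\infty)).
\]

\begin{theorem}\label{lower}
Under (i) and (ii),
\begin{equation}\label{global}
\liminf_{N\to\infty}\frac{V}{\ln N}\ge\frac{|\I|}{\pi^2}.
\end{equation}
If in addition $V\le N^{o(1)}$, then every compact interval $J\subset\I$ satisfies
\begin{equation}\label{local}
\liminf_{N\to\infty}\frac{V(J)}{\ln N}\ge\frac{|J|}{\pi^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
Let $M/N\to\gamma\in(0,\infty)$. For independent real standard Gaussian entries,
$V=(4\sqrt\gamma/\pi^2+o(1))\ln N$. The infimum of $V$ over all laws of real
i.i.d.\ isotropic rows therefore has the same asymptotics.
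\end{theorem}

Three isotropic examples show the limits of Theorem~\ref{lower}.

\emph{Pairwise independence is not enough.} Let $M=N$ be odd. List one coordinate
vector once and $(N-1)/2$ others twice, then permute the coordinates and the list
independently and uniformly. Two given members coincide with probability $1/N$. By
symmetry the resulting $x_j$ are pairwise independent and uniform on the
coordinate vectors. The spectrum is deterministic, so $V=0$.

\emph{The local bound needs an extra hypothesis.} Multiply each Gaussian row
independently by $N$ with probability $N^{-2}$, and by $0$ otherwise. Then
$\Var N_+(\zeta)=O(1/N)$ uniformly in $\zeta$. The variance required by
\eqref{global} has moved to very large thresholds.

\emph{The inequality can be strict even if the MP law holds.} For even $N$, let
each row be $\sqrt2$ times a standard Gaussian vector on the first or the second
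half of the coordinates, according to a fair coin (see~\cite{Yas}). Given the
coins, $W$ consists of two independent Wishart blocks, whose aspect ratios tend to
$\gamma$ in probability. By Theorem~\ref{sharp}, $V$ is asymptotically at least
twice the minimum.

We begin the proofs with the standard rank-one identities. Throughout,
$z=\zeta+i\eta$ and $k=N\eta$, and $C$ denotes constants independent of $N$. All
arguments apply along subsequences. For $A\ge0$ and $x\in\mathbb R^N$, put
$G=(A-z)^{-1}$, $G^+=(A+xx^T-z)^{-1}$, $q=x^TGx$ and $p=x^TG^+x$. Then
\begin{equation}\label{rank}
G^+-G=-\frac{Gxx^TG}{1+q},\quad G^+x=\frac{Gx}{1+q},\quad 1-p=\frac1{1+q},\quad
\im q=\eta|Gx|^2,\quad \im p=\frac{\im q}{|1+q|^2}.
\end{equation}
Thus $G^+-G$ has rank at most one and norm at most $1/\eta$, and
$\im p\,\im q\le1$. Both $\im q$ and $\im p$ have integral $\pi|x|^2$ over
$\zeta\in\mathbb R$. Write $\E_j$ for the expectation over $x_j$ alone. If $x_j$
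is independent of $(A,x)$, then (ii) gives
\begin{equation}\label{ward}
k\,\E_j|x_j^TGx|^2\le C\im q .
\end{equation}

Let $\Cau_\eta f(\zeta)=\int_0^\infty f(\lambda)(\lambda-z)^{-1}d\lambda$. For
real $f\in L^2$, the real and imaginary parts of $\Cau_\eta f$ have equal $L^2$
norms, and the imaginary part is $\pi$ times the Poisson integral of $f$. Hence
$\Cau_\eta$ and $\Cau_\eta-\Cau_{\eta'}$ have norm at most $\sqrt2\,\pi$ on real
functions. Adding $xx^T$ to $A$ changes the counting function by a function $\xi$
with values in $\{0,1\}$. Comparing determinants gives $\Cau_\eta\xi=\ln(1+q)$,
with imaginary part in $[0,\pi)$.

Let $\nabla_jF$ be $F$ minus its value when $x_j$ is replaced by $0$. From now on
$G$ is the resolvent of $\sum_{j\ge3}x_jx_j^T$, and
\[
q_1=x_1^TGx_1,\quad q_2=x_2^TGx_2,\quad g=\sqrt k\,x_1^TGx_2,\quad
r=\frac{g^2}{k(1+q_1)(1+q_2)},\quad u_\eta=\nabla_1\nabla_2\,\Cau_\eta N_+ .
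\]
By \eqref{rank}, $u_\eta=\ln(1-r)$ with $|\im u_\eta|<\pi$. Separating the cases
$|r|\le1/2$ and $|r|>1/2$, we get
\begin{equation}\label{point}
|\im u_\eta|^2\le C|r|,\qquad |u_\eta|\le2K|r|+|u_\eta|^2/K\quad(K\ge1).
\end{equation}
Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms for $d\zeta\otimes\mathbb P$ on
$\mathbb R\times\Omega$. Cauchy-Schwarz, symmetry and \eqref{ward} give
$k\|r\|_1\le\|g/(1+q_1)\|_2^2\le C$. Therefore
\begin{equation}\label{ubound}
\|u_\eta\|_2^2+\|u_\eta\|_1\le C/k .
\end{equation}

Next we decompose the variance. Let $F$ be a square-integrable symmetric function
of the rows, with values in a Hilbert space. Put $D_j=1-\E_j$, let $P_T$ average
over the last $T$ rows, and set
\[
b_T=\E\|P_TD_1F\|^2\quad(T\le M-1),\qquad
a_T=\E\|P_TD_1D_2F\|^2\quad(T\le M-2).
\]
Both sequences are nonincreasing. Revealing the rows one at a time and using
symmetry, we find $\Var F=\sum_Tb_T$ and $b_T-b_{T+1}=a_T$. Consequently
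\begin{equation}\label{hoeff}
\Var F=Mb_{M-1}+\sum_{T=0}^{M-2}(T+1)a_T,\qquad
a_T\le\frac{2\Var F}{(T+1)^2},\qquad b_0\le\frac{\Var F}{T+1}+Ta_0 .
\end{equation}
Note that $D_j\nabla_j=D_j$. We also use the Efron-Stein inequality, by which the
mean variance over a set of rows is at most the sum of $\E\|\nabla_jF\|^2$ over
that set. It does not require symmetry.

The core of the proof is the following bound at a single scale.

\begin{proposition}\label{scale}
Assume (i), (ii) and $V\le N^{o(1)}$. Let $J\subset\I$ be a compact interval, and
define $a_T$ from $F=N_+\in L^2(J)$. Fix $\epsilon>0$. Let
$T=T_N\in[N^\epsilon,N^{1-\epsilon}]$ be integers such that
$T^2a_{\lceil T/n\rceil}$ is bounded in $N$ for each integer $n\ge1$. Then
$\liminf T^2a_T\ge|J|/\pi^2$.
\end{proposition}

To deduce \eqref{local}, pass to a subsequence realizing its lower limit, which we
may assume finite. Give each integer $T\in[N^\epsilon,N^{1-\epsilon}]$ the
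probability $1/(TL)$, where $L\sim(1-2\epsilon)\ln N$. By \eqref{hoeff}, the mean
of $T^2a_{\lceil T/n\rceil}$ is at most $n^2V(J)/L$. So for any fixed $\delta>0$
some $T$ satisfies
\[
T^2a_T+\delta\sum_{n\ge1}n^{-4}T^2a_{\lceil T/n\rceil}\le(1+2\delta)V(J)/L .
\]
Proposition~\ref{scale} applies to this $T$, and letting $\delta,\epsilon\to0$
proves \eqref{local}. If \eqref{global} failed along a subsequence, we would have
$V=O(\ln N)$ there. Summing \eqref{local} over disjoint intervals that nearly
exhaust the open set $\I$ then gives a contradiction. Thus Theorem~\ref{lower}
follows from the proposition.

We prove the proposition by means of four lemmas, whose proofs are given in the
Supplemental Material below. The first says that a small variance forces a local
MP law. For $\zeta\in\I$ define
\[
s(\zeta)=-1-\frac1{\zeta w(\zeta)},\qquad
\sigma(\zeta)=\frac{\im s}{|1+s|^2}>0 .
\]

\begin{lemma}\label{law}
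Assume (i), (ii) and $V\le N^{o(1)}$. Then $|x_1|^2$ is uniformly integrable. Let
$\eta\to0$ with $\eta\ge N^{-1+\epsilon}$ for some $\epsilon>0$, and let
$J\subset\I$ be a compact interval. In \eqref{rank}, build $A$ from $M-n$ of the
rows, $1\le n\le4$, and let $x$ be another row. Then, on $J\times\Omega$, we have
$q\to s$ in measure, while $\im q\to\im s$ and $\im p\to\sigma$ in $L^1$.
\end{lemma}

We now work under the hypotheses of the proposition. Fix $\tau\ge1$ and choose
$\eta=T/(\tau N)$, so that $T=\tau k$. Fix a compact interval $J'$ in the interior
of $J$, and \emph{take $\zeta$ uniform on $J'$, independently of the rows}.
Expectations now include $\zeta$, and $o(1)$ denotes a term tending to zero in
$L^1$. Define
\[
U=kD_1D_2(u_\eta-u_{\sqrt\eta})=k(\Cau_\eta-\Cau_{\sqrt\eta})D_1D_2N_+ .
\]
For $T'=\lceil T/n\rceil$ with $n$ fixed, we have
\begin{equation}\label{compare}
|J'|\;\E|P_{T'}U|^2\le2\pi^2k^2a_{T'}+o(1).
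\end{equation}
Indeed, the restriction of $P_{T'}D_1D_2N_+$ to $J$ gives the first term, which is
bounded by hypothesis. For $\lambda\notin J$, the kernel of
$\Cau_\eta-\Cau_{\sqrt\eta}$ is at most $\sqrt\eta/(\lambda-\zeta)^2$ in modulus.
By \eqref{hoeff}, the remaining part therefore has $L^2$ norm at most
$C\sqrt{\eta V}\,k/T'$, which tends to zero.

\begin{lemma}\label{square}
The variables $|g|^2$ are uniformly integrable, and
\[
-(1+s)^2U=g^2-\Xi+o(1),\qquad \Xi=(\E_1+\E_2-\E_1\E_2)g^2 .
\]
\end{lemma}

Fix a large $\tau_0>\tau$ and put $T_0=\lceil\tau_0k\rceil$. Let $\mathcal F_j$ be
generated by $\zeta,x_1,\dots,x_j$, and let $\mathcal G=\mathcal F_{M-T_0}$. We
call a sequence of variables $F$ \emph{frozen} if $F=\E[F|\mathcal G]+o(1)$. For
$M-T_0<j\le M$, let $d_j=\E[g|\mathcal F_j]-\E[g|\mathcal F_{j-1}]$.

\begin{lemma}\label{freeze}
Uniformly in $j$, the variables $k|d_j|^2$ are uniformly integrable, and
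$k\E_j|d_j|^2$ and $k\E_jd_j^2$ are frozen. The variable $\Xi$ is also frozen.
\end{lemma}

\begin{lemma}\label{memory}
There is a constant $C_*$, depending only on $J$, $\gamma$ and the data in (ii),
such that for fixed $\tau'>0$ and $T'=\lceil\tau'k\rceil$,
\[
\frac1{\tau'+C_*}-o(1)\le\E\frac{|P_{T'}g|^2}{|1+s|^2}\le\frac1{\tau'}+o(1).
\]
\end{lemma}

These lemmas show that the part of $g$ generated by the last $T_0$ rows is
conditionally Gaussian in the limit, whatever the law of a row. The sharp constant
comes from this fact. Write $P_Tg=Y_0+Y$, where
\[
Y_0=P_{T_0}g,\qquad Y=\sum_{M-T_0<j\le M-T}d_j .
\]
The martingale property gives $P_T(g^2)=(P_Tg)^2+\sum_{j>M-T}P_T(d_j^2)$. By
Lemmas~\ref{square} and~\ref{freeze},
\begin{equation}\label{form}
-(1+s)^2P_TU=(Y_0+Y)^2+\Theta+o(1),
\end{equation}
where $\Theta$ is $\mathcal G$-measurable and bounded in $L^1$.

View $Y$ as a vector in $\mathbb R^2$, and let $S$ be its covariance matrix given
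$\mathcal G$. By Lemma~\ref{freeze}, its increments satisfy the Lindeberg
condition, its predictable quadratic variation is $S+o(1)$, and $\Tr S$ is
uniformly integrable. The first two properties are the hypotheses of the
martingale central limit theorem~\cite{HH}. Applied conditionally on $\mathcal G$,
it gives
\[
\E[e^{it\cdot Y}|\mathcal G]-e^{-t\cdot St/2}\to0
\quad\text{in probability, for every }t\in\mathbb R^2 .
\]
The vectors $(\zeta,Y_0,\Theta,S,Y)$ are tight. In every subsequential limit in
law, $Y$ is thus centered Gaussian with covariance $S$, given the other four
components.

For a centered Gaussian $Y\in\mathbb C$, circular or not, and constants
$Y_0,\Theta$, Wick's formula yields
\[
\E|(Y_0+Y)^2+\Theta|^2\ge\Var\big((Y_0+Y)^2\big)
=4|Y_0|^2\,\E|Y|^2+2(\E|Y|^2)^2\ge2(\Tr S)^2 .
\]
We apply this to \eqref{form}. Fatou's lemma, Jensen's inequality and the uniform
integrability of $\Tr S$ give
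\[
\liminf\E|P_TU|^2\ge
2\Big(\liminf\E\frac{|P_Tg|^2-|P_{T_0}g|^2}{|1+s|^2}\Big)^2
\ge2\Big(\frac1{\tau+C_*}-\frac1{\tau_0}\Big)^2 ,
\]
where the last step is Lemma~\ref{memory}, for $\tau_0>\tau+C_*$. Letting
$\tau_0\to\infty$ and using \eqref{compare}, we obtain
\[
\liminf T^2a_T\ge\frac{|J'|}{\pi^2}\Big(\frac{\tau}{\tau+C_*}\Big)^2 .
\]
The left side depends on neither $\tau$ nor $J'$. Letting $\tau\to\infty$ and
$J'\uparrow J$ proves Proposition~\ref{scale}, and hence Theorem~\ref{lower}.

We turn to Theorem~\ref{sharp}, which needs an upper bound that includes the edges
of the spectrum. For real standard Gaussian $X$, let $v(M,N)=NV$. This is the
integral over $y>0$ of the variance of the number of eigenvalues of $X^TX$ above
$y$. It is symmetric in $M$ and $N$, so we may take $M\ge N$. Let $v_{\mathbb C}$
be the same quantity for $A=X^\dagger X$ with complex standard Gaussian $X$, and
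let $B$ be an independent matrix of the same kind with $M=N$.

Forrester~\cite[Theorem 1.1]{For} proved that $\Var\Tr e^{itA}$ equals the mean
number of points above $1/(1+t^2)$ in the $N$-point Jacobi unitary ensemble with
weight $y^{M-N}$ on $(0,1)$. These points are distributed as the eigenvalues of
$A(A+B)^{-1}$. Plancherel's formula and the concavity of $\Tr(\cdot)^{1/2}$ give
\[
v_{\mathbb C}=\frac1\pi\int_0^\infty\frac{\Var\Tr e^{itA}}{t^2}\,dt
=\frac1\pi\E\Tr\big(B^{-1/2}AB^{-1/2}\big)^{1/2}
\le\frac{\sqrt M}{\pi}\,\E\Tr B^{-1/2}.
\]
The mean eigenvalue density of $B$ is $e^{-y}\sum_{j<N}L_j(y)^2$. Put
$c_i=4^{-i}\binom{2i}{i}\sim(\pi i)^{-1/2}$. The Laguerre polynomials satisfy
$L_j=\sum_{i\le j}c_{j-i}L_i^{(-1/2)}$, and the $L_i^{(-1/2)}$ are orthogonal for
the weight $y^{-1/2}e^{-y}$, with squared norms $\sqrt\pi\,c_i$. Hence
\[
\E\Tr B^{-1/2}=\sqrt\pi\sum_{i+l<N}c_ic_l^2
\le\sqrt\pi\sum_{i<N}c_i\sum_{l<N}c_l^2\sim\frac2\pi\sqrt N\ln N ,
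\]
and so $v_{\mathbb C}\le(2/\pi^2+o(1))\sqrt{MN}\ln N$.

We return to real matrices by superposition, as O'Rourke did for Wigner
matrices~\cite{OR}. Merge the spectra of independent real Wishart matrices of
sizes $(M,N)$ and $(M+1,N+1)$. By Forrester and Rains~\cite[Theorem 4.3]{FR}, the
second, fourth, \dots\ largest points are distributed as the spectrum of $A$. The
sum of the two real counts is therefore twice a complex count plus a term in
$\{0,1\}$. That term vanishes above the largest point, whose mean is $O(N)$. Thus
\[
v(M,N)+v(M+1,N+1)\le\big(2\sqrt{v_{\mathbb C}}+O(\sqrt N)\big)^2
\le(8/\pi^2+o(1))\sqrt{MN}\ln N .
\]
By Theorem~\ref{lower}, each term on the left is at least
$(4/\pi^2-o(1))\sqrt{MN}\ln N$. This proves Theorem~\ref{sharp}.

To conclude, the variance law of~\cite{MV} solves an extremal problem. Among all
models with real i.i.d.\ isotropic observations, Gaussian noise gives the most
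stable number of relevant directions, to leading order and after integration over
the threshold. Under (ii), correlations between the variables cannot lower the
integrated variance below $\pi^{-2}\ln N$ per unit length of the bulk either.

Several questions remain. We have not proved a bound at a single prescribed
threshold, and we have proved sharpness only in the isotropic case. For complex
data, $g^2$ is replaced by a product of two different resolvent entries, and our
use of Jensen's inequality no longer applies. It would be interesting to know
whether $(\beta\pi^2)^{-1}\ln N$ is also extremal for $\beta=2$ and $4$.

\section*{Supplemental Material}

\subsection*{A. Small variance forces the local law: proof of Lemma~\ref{law}}

In this part $\zeta$ is not random and $\eta\in[N^{-1+\epsilon},1]$. A number is
\emph{negligible} if it is $O(N^{-c})$ for some $c>0$. We write $f\approx f'$ if
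the norm of $f-f'$ in $L^1(J\times\Omega)$ is negligible for every compact
interval $J\subset(0,\infty)$. Constants may depend on $J$ and $\epsilon$.

Put $\gamma_N=M/N$ and $W^{(j)}=W-x_jx_j^T$. Let $R$ and $R^{(j)}$ be the
resolvents of $W$ and $W^{(j)}$, and let $m=N^{-1}\Tr R$. Let $q_j^*,p_j^*$ be the
quantities \eqref{rank} for the pair $(W^{(j)},x_j)$. Let $q_0^*,p_0^*$ be those
for $(W^{(1)},x_0)$, where $x_0$ is an additional independent row. Set
$\ell_j=\ln(1+q_j^*)$.

\emph{Step 1: the length of a row.} For $y>0$ let
$h(x_1,y)=\E[\ln(1+x_1^T(W^{(1)}+y)^{-1}x_1)\,|\,x_1]$. Choose $C_0$ with
$\E|x_1|^2\le C_0$ and $\|\E W^{(1)}\|\le C_0$. Then $\E h\le C_0/y$. Jensen's
inequality, applied first to the spectral measure and then to the other rows,
gives $h\ge\ln(1+|x_1|^2/(y+C_0))$. So for $y\ge10C_0$,
\[
\Var h(x_1,y)\ge\big(\ln\tfrac32-\tfrac1{10}\big)^2\,\mathbb P(|x_1|^2\ge y).
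\]
On the other hand,
\[
h-\E h=\int_0^\infty\frac{\E[N_+(\lambda)|x_1]-\E N_+(\lambda)}{\lambda+y}\,d\lambda .
\]
The kernel $1/(\lambda+y)$ has norm $\pi$ on $L^2(0,\infty)$ by Hilbert's
inequality. With \eqref{hoeff} this gives $\int\Var h\,dy\le\pi^2V/M$. Therefore
\begin{equation}\label{length}
\E(|x_1|^2-10C_0)_+\le CV/N ,
\end{equation}
which is negligible. In particular, $|x_1|^2$ is uniformly integrable.

\emph{Step 2: the logarithms agree.} Apply \eqref{hoeff} to $F=\Cau_\eta N_+$ with
$T=\lfloor\sqrt k\rfloor$. Since $\nabla_1F=\ell_1$, the bound \eqref{ubound}
gives $\|D_1\ell_1\|_2^2\le C(1+V)/\sqrt k$.

Given $x_2,\dots,x_M$, the variables $\ell_0$ and $\ell_1$ are i.i.d. Given
$x_3,\dots,x_M$, so are $\ell_1-u_\eta=\ln(1+q_1)$ and
$\ell_2-u_\eta=\ln(1+q_2)$. Hence
\[
\|\ell_1-\ell_0\|_2^2+\|\ell_1-\ell_2\|_2^2
=2\|D_1\ell_1\|_2^2+2\|D_1(\ell_1-u_\eta)\|_2^2=O(N^{-\epsilon/3}).
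\]
Put $\theta=\epsilon/12$. Both differences are at most $N^{-\theta}$ in modulus
outside a set $B\subset\mathbb R\times\Omega$ of measure $O(N^{-2\theta})$.

\emph{Step 3: bounded densities.} We claim that on each compact
$J\subset(0,\infty)$, for a suitable $C$,
\begin{equation}\label{dens}
(\im q_1^*+\im p_1^*-C)_+\approx0 .
\end{equation}
Let $\nu$ be the sum of the spectral measures of $W^{(1)}$ and $W$ at the vector
$x_1$, and put $Q_1=\int|\lambda-z|^{-1}\nu(d\lambda)$. Then
$|q_1^*|+|p_1^*|\le Q_1$ and $\int_JQ_1\,d\zeta\le C|x_1|^2\ln N$. Define $Q_0$
and $Q_2$ in the same way from the corresponding pairs. They have the same law as
$Q_1$.

We first show that \eqref{dens} at a height $\eta_0\in[\eta,1]$ implies, at height
$\eta$,
\begin{equation}\label{Q}
\big(Q_1-C(\eta_0/\eta+\ln N)\big)_+\approx0 .
\end{equation}
Partition a compact neighborhood of $J$ in $(0,\infty)$ into intervals of equal
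length, comparable to $\eta_0$ and at most $\eta_0$. Call such an interval $I$
heavy if $\nu(I)>C_1\eta_0$. At height $\eta_0$ we have
$\im q_1^*+\im p_1^*\ge\nu(I)/(2\eta_0)$ throughout $I$. If $C_1$ is large,
\eqref{dens} therefore shows that the total mass of the heavy intervals has
negligible mean. Their contribution to $Q_1$ is then $\approx0$. The other
intervals contribute at most $C(\eta_0/\eta+\ln N)$. The mass outside the
neighborhood contributes at most $C|x_1|^2$, which is controlled by
\eqref{length}. This proves \eqref{Q}.

At height $1$, \eqref{dens} follows from \eqref{length}. It suffices to pass from
$\eta_0$ to any admissible $\eta\in[N^{-\theta}\eta_0,\eta_0]$, since a bounded
number of such steps reaches every height.

Recall that $1+q_j^*=e^{\ell_j}$ and $1-p_j^*=e^{-\ell_j}$. Outside $B$, both
$|q_1^*-q_0^*|$ and $|p_1^*-p_2^*|$ are thus at most $2N^{-\theta}(1+Q_1)$. On $B$
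they are at most $Q_0+Q_1+Q_2$, whose integral over $B\cap(J\times\Omega)$ is
negligible by \eqref{Q}. So $q_1^*\approx q_0^*$ and $p_1^*\approx p_2^*$. Average
the first relation over $x_0$, and the second over the choice of the second row.
This gives
\begin{equation}\label{avg}
q_1^*\approx\frac1N\Tr\Sigma R,\qquad
p_1^*\approx\frac1M\Tr WR=\frac{1+zm}{\gamma_N}.
\end{equation}
The imaginary part of the first trace is comparable to $\im m$, by (ii). That of
the second is $M^{-1}\sum_a\lambda_a\eta/|\lambda_a-z|^2$, where the $\lambda_a$
are the eigenvalues of $W$. For $\zeta\in J$ it is also comparable to $\im m$, up
to an additive constant from the eigenvalues away from $J$.

Hence, up to errors $\approx0$, each of $\im q_1^*$ and $\im p_1^*$ is at most $C$
times the other plus $C$. The smaller of the two is at most $1$, so \eqref{dens}
holds at height $\eta$. This completes the induction.

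We may now take $\eta_0=\eta$ in \eqref{Q}. It follows that $Q_1$ has negligible
integral over any subset of $J\times\Omega$ of negligible measure.

\emph{Step 4: the MP equation.} We adapt the leave-one-out computation
of~\cite{SB}. Since $Nm=-N/z-\int N_+(\lambda)(\lambda-z)^{-2}d\lambda$, Young's
inequality gives $\|m-\E m\|_2\le\pi\sqrt V/k$. Let $w_N$ be the Stieltjes
transform of the mean eigenvalue distribution of $XX^T/N$. Then \eqref{avg} yields
\begin{equation}\label{det}
p_1^*\approx\E p_1^*=(1+z\E m)/\gamma_N=1+zw_N .
\end{equation}
Put $K_\delta=\{v:\im v\ge\delta,\ |v|\le1/\delta\}$ and
$J_\delta=\{\zeta\in J:w_N(z)\in K_\delta\}$.

Let $A$ be a deterministic complex matrix of bounded norm, independent of $\zeta$.
Set
\[
\alpha=x_1^TR^{(1)}Ax_1,\qquad \alpha^+=x_1^TRAx_1=(1-p_1^*)\alpha .
\]
By Cauchy-Schwarz, both are at most $(Q_1Q_A)^{1/2}$ in modulus. Here $Q_A$ is
defined like $Q_1$, with the spectral measures taken at $Ax_1$, so that
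$\E\int_JQ_A\,d\zeta\le C\ln N$.

By \eqref{det}, $|1-p_1^*+zw_N|$ is negligible outside a set of negligible
measure. On that set $|\alpha|$ and $|\alpha^+|$ have negligible integrals, by
Step~3 and Cauchy-Schwarz. Thus $\alpha^++zw_N\alpha$ has negligible norm in
$L^1(J_\delta\times\Omega)$. Moreover,
\[
\E\alpha^+=M^{-1}\E\Tr(A+zRA),\qquad \E\alpha=N^{-1}\E\Tr RA\Sigma+O(1/k).
\]
It follows that
\[
\Lambda(A)=N^{-1}\E\Tr\big[A+zRA(1+\gamma_Nw_N\Sigma)\big]
\]
tends to zero in $L^1(J_\delta)$, uniformly over $A$ of bounded norm.

Take $A_v=(1+\gamma_Nv\Sigma)^{-1}$, which is holomorphic in $v$ and bounded on
$K_{\delta/2}$. By the mean value property, the supremum of $|\Lambda(A_v)|$ over
$K_\delta$ is at most a constant times its area integral over $K_{\delta/2}$. We
may therefore substitute $v=w_N(z)$. Using the equalities in \eqref{det}, we
obtain
\begin{equation}\label{approxMP}
\int_{J_\delta}\Big|z+\frac1{w_N}-\int\frac{t\,dH_N(t)}{1+\gamma_Ntw_N}\Big|\,
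d\zeta\to0 .
\end{equation}

\emph{Step 5: the limit.} First take $\eta=1$. The mean eigenvalue distributions
have bounded first moments, so $J_\delta=J$ for small $\delta$. By
\eqref{approxMP} and uniqueness in \eqref{MP}, every limit of the normal family
$w_N$ equals $w$. The mean eigenvalue distributions thus converge weakly to the
measure with transform $w$.

Now let $\eta\to0$ and $J\subset\I$. Weak convergence gives
\begin{equation}\label{mass}
\int_J\im w_N(\zeta+i\eta)\,d\zeta\to\int_J\im w(\zeta)\,d\zeta .
\end{equation}
By \eqref{approxMP}, compactness of $J\times K_\delta$ and uniqueness at real
points, $w_N-w\to0$ in measure on $J_\delta$. The set where $|w_N|>1/\delta$ has
measure $O(\delta)$, by the weak $L^1$ bound for Stieltjes transforms. At all
remaining points $\im w_N<\delta$. Since $\delta$ is arbitrary,
$(\im w_N-\im w)_+\to0$ in measure on $J$.

By \eqref{det} we have $\im w_N\le C\,\E\im p_1^*+C$, which is uniformly
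integrable by \eqref{dens}. Together with \eqref{mass}, this proves
$\im w_N\to\im w$ in $L^1(J)$. As $\im w$ is bounded below on $J$, we get
$|J\setminus J_\delta|\le O(\delta)+o(1)$ for small $\delta$. Hence $w_N\to w$ in
measure. Now \eqref{det} gives $q_1^*\to s$ in measure, and \eqref{dens} gives the
two $L^1$ limits. This proves the lemma for $n=1$.

Deleting one more row $x_j$ from the matrix in the lemma changes $q$ by
$(x^TG'x_j)^2/(1+x_j^TG'x_j)$, where $G'$ is the new resolvent. By \eqref{ward},
this has mean modulus at most $C/k$. The limits of $q$ and $\im q$ therefore
persist for $n\le4$, and $\im p\to\sigma$ in measure. By exchangeability,
$\E p=(N+z\E\Tr G^+)/(M-n+1)$, so $\int_J\E\im p\,d\zeta$ has the same limit for
each $n$. Scheff\'e's lemma then gives $\im p\to\sigma$ in $L^1$.
\hfill$\square$

\subsection*{B. The second difference: proof of Lemma~\ref{square}}

From here on, $\zeta$ is again uniform on $J'$. We keep the notation $q_1^*$, for
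which $1-r=(1+q_1^*)/(1+q_1)$. Let $B_1,B_2,B_*$ be the events that $q_1$, $q_2$,
$q_1^*$, respectively, differ from $s$ by more than $\delta_N$. By
Lemma~\ref{law}, we can choose $\delta_N\to0$ so that their probabilities tend to
zero.

The event $B_1$ does not involve $x_2$. By \eqref{ward}, Cauchy-Schwarz and
Lemma~\ref{law},
\[
\E[|g|^2;B_1]\le C\,\E[\im q_1;B_1]\to0,\qquad
k\,\E[|r|;B_1]\le C\,\E\Big[\frac{\im q_1}{|1+q_1|^2};B_1\Big]^{1/2}\to0 .
\]
The same holds for $B_2$.

The event $B_*$ is symmetric in $x_2,\dots,x_M$. We also have
\[
\frac{g}{1+q_2}=\sqrt k\,x_1^TR^{(1)}x_2,\qquad
\eta\sum_{j\ge2}|x_1^TR^{(1)}x_j|^2=\im(zq_1^*).
\]
Since $\im(zq_1^*)\le C\im q_1^*+|x_1|^2$ is uniformly integrable, it follows that
\[
\E\Big[\frac{|g|^2}{|1+q_2|^2};B_*\Big]=\frac N{M-1}\,\E[\im(zq_1^*);B_*]\to0 .
\]
Outside $B_1\cup B_2$, both $|1+q_1|$ and $|1+q_2|$ are bounded above and below.
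Hence $|g|^2+k|r|$ has vanishing integral over $B_1\cup B_2\cup B_*$. So does
$k|u_\eta|$, by \eqref{point} and \eqref{ubound}, on letting $K\to\infty$ after
$N\to\infty$.

Outside the three events, $r=O(\delta_N)$ and
$ku_\eta=-(1+O(\delta_N))\,g^2/(1+s)^2$. Finally, \eqref{ubound} at height
$\sqrt\eta$ gives $k\,\E|u_{\sqrt\eta}|\le C\sqrt\eta$. Applying $D_1D_2$ proves
the formula for $U$.

It remains to prove uniform integrability. By \eqref{rank} and (ii),
\begin{equation}\label{onerow}
\E|\nabla_jg|^2\le CkN^{-2}\,\E\|\nabla_jG\|_{\rm HS}^2\le C/k\qquad(j\ge3).
\end{equation}
Let $T'=\lceil T/n\rceil$, and obtain $g'$ from $g$ by resampling the last $T'$
rows. Efron-Stein gives $\E|g-g'|^2\le CT'/k$. Since $\E|g|^2\le C$,
\[
\E|g^2-P_{T'}(g^2)|\le\E|g^2-g'^2|\le C\sqrt{\tau/n}+o(1).
\]
For fixed $n$ we have $P_{T'}(g^2)=P_{T'}\Xi-(1+s)^2P_{T'}U+o(1)$. The first term
is uniformly integrable, because $|\E_2g^2|\le C\im q_1$ and
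$|\E_1g^2|\le C\im q_2$. The second is bounded in $L^2$, by \eqref{compare} and
the hypothesis on $T$. Thus $g^2$ is, in the limit, arbitrarily close in $L^1$ to
a uniformly integrable sequence. It is therefore uniformly integrable.
\hfill$\square$

\subsection*{C. The conditional variances: proof of Lemma~\ref{freeze}}

Let $G^{(j)}$ be $G$ with row $j$ deleted. Put
$g_{aj}=\sqrt k\,x_a^TG^{(j)}x_j$ for $a=1,2$, and $q_j=x_j^TG^{(j)}x_j$. By
\eqref{rank},
\begin{equation}\label{Z}
Z:=-\sqrt k\,\nabla_jg=\frac{g_{1j}\,g_{2j}}{1+q_j}.
\end{equation}
By \eqref{onerow}, $|g|^2$ stays uniformly integrable when one or two rows are
deleted from $G$. By symmetry, $|g_{aj}|^2$ is uniformly integrable.

Choose a smooth compactly supported $\phi:\mathbb C\to\mathbb C$ with
$|\phi(y)|\le|y|$ everywhere and $\phi(y)=y$ for $|y|\le K$. We claim that
\begin{equation}\label{trunc}
\lim_{K\to\infty}\limsup_{N\to\infty}
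\E\Big|Z-\frac{\phi(g_{1j})\phi(g_{2j})}{1+s}\Big|^2=0 .
\end{equation}
Given $\zeta,x_3,\dots,x_M$, the variables $g_{1j}$ and $g_{2j}$ are independent,
with second moments at most $C\im q_j$. In particular $\E_1\E_2|Z|^2\le C$. If
$\delta_N\to0$ slowly enough, the event $|q_j-s|>\delta_N$ therefore contributes
$o(1)$, by Lemma~\ref{law}. On its complement $\im q_j\le C$, and the contribution
is at most $C\,\E[|g_{1j}|^2;|g_{1j}|>K]+o(1)$. This proves \eqref{trunc}.

Hence $|Z|^2$ is uniformly integrable. So is $k|d_j|^2$, uniformly in $j$, because
$\sqrt k\,d_j=-P_{M-j}D_jZ$. The argument for $Z$ also applies when $G$ has one
row fewer, by Lemma~\ref{law} with $n=4$.

Let a prime indicate that the rows after $j$ have been replaced by independent
copies. Then
\[
k\,\E_j|d_j|^2=\E\big[\E_j(Z\overline{Z'})-\E_jZ\;\E_j\overline{Z'}\,\big|\,
\mathcal F_{j-1}\big],
\]
and the same formula without conjugation gives $k\E_jd_j^2$. Products of bounded
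frozen variables are frozen, and so are their conditional expectations given
$\mathcal F_{j-1}$. By \eqref{trunc}, it thus suffices to show that
\[
\Gamma=\E_j\Phi(g_{1j},g_{2j},g_{1j}',g_{2j}')
\]
is frozen, uniformly in $j$, for every fixed bounded $\Phi$ with bounded first and
second derivatives.

This also covers $\Xi$. Indeed, \eqref{onerow} gives $\E_2g^2=\E_Mg_{1M}^2+o(1)$,
and $\E_M\phi(g_{1M})^2$ approximates this in $L^1$ as $K\to\infty$. The term
$\E_1g^2$ is symmetric to it, and $\E_1$ preserves frozen variables.

Given $\mathcal G$, the variable $\Gamma$ depends on at most $2T_0=O(k)$
independent rows, counting the copies. By Efron-Stein, it is enough to prove that
\begin{equation}\label{infl}
k\,\E|\nabla_l\Gamma|^2\to0
\end{equation}
uniformly over $j$ and over these rows $x_l$.

Each argument of $\Phi$ either does not involve $x_l$, or has an increment of the
form \eqref{Z}, namely
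\[
-k^{-1/2}\;\frac{\sqrt k\,x_a^T\widehat Gx_l}{1+x_l^T\widehat Gx_l}\;
\sqrt k\,x_l^T\widehat Gx_j .
\]
Here $\widehat G$ is a resolvent built from $M-4$ rows, independent of
$x_1,x_2,x_j,x_l$. We showed above that $k$ times the squared modulus of such an
increment is uniformly integrable. Since $\Phi$ is Lipschitz, so is
$k|\nabla_l\Gamma|^2$.

Now expand $\Phi$ to first order about its arguments with row $l$ deleted. The
remainder has $L^1$ norm $O(1/k)$. Up to sign and conjugation, each linear term of
$\nabla_l\Gamma$ is
\[
k^{-1/2}\;\frac{\sqrt k\,x_a^T\widehat Gx_l}{1+x_l^T\widehat Gx_l}\;
\Big(\sqrt k\,x_l^T\widehat G\,\E_j[\psi x_j]\Big),
\]
where $\psi$ is bounded and does not involve $x_l$. The fraction is bounded in
$L^2$, by \eqref{rank} and \eqref{ward}. For every unit vector $e$,
Cauchy-Schwarz and (ii) give $|\E_j[\psi\,e^\dagger x_j]|^2\le C/N$. Thus
$|\E_j[\psi x_j]|^2\le C/N$. Averaging over $x_l$, the last factor has second
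moment at most
\[
C\,\frac kN\cdot\frac1{\eta^2}\cdot\frac1N=\frac Ck .
\]
Hence $\E|\nabla_l\Gamma|\le C/k$, and $k|\nabla_l\Gamma|^2\to0$ in probability.
Uniform integrability now gives \eqref{infl}. None of the bounds depends on $j$ or
$l$.
\hfill$\square$

\subsection*{D. The averaged resolvent: proof of Lemma~\ref{memory}}

Put $b=1/(1+s)$, so that $\im b=-\sigma$. Let $W_0=\sum_{j=3}^{M-T'}x_jx_j^T$ and
\[
\widetilde G=\big(W_0+(T'/N)\,b\Sigma-z\big)^{-1}.
\]
Then $\|\widetilde G\|\le1/\eta$. Since $T'/N=O(\eta)$, the resolvent identity
gives $\|\widetilde G\|_{\rm HS}\le C\|(W_0-z)^{-1}\|_{\rm HS}$. Integrating over
$\zeta$, we get $\E|\widetilde Gx_j|^2\le C/\eta$ for $j>M-T'$. These constants
may depend on $\tau'$.

The resolvent identity, \eqref{rank} and $\E_jx_jx_j^T=\Sigma/N$ yield
\[
P_{T'}G-\widetilde G=\sum_{j>M-T'}P_{T'}\Big[\frac bN\,
\widetilde G\Sigma\,(G-G^{(j)})
+\Big(b-\frac1{1+q_j}\Big)\widetilde Gx_jx_j^TG^{(j)}\Big].
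\]
The first term in the bracket has trace norm at most $C/(N\eta^2)$. By
Cauchy-Schwarz, the mean trace norm of the second is at most
\[
\frac C\eta\Big(\E\Big[\Big|b-\frac1{1+q_j}\Big|^2\im q_j\Big]\Big)^{1/2}
=o(1/\eta).
\]
Indeed, by Lemma~\ref{law} the integrand tends to zero in probability, and it is
bounded by the uniformly integrable variable $C(1+|1+q_j|^{-2})\im q_j$.

There are $O(N\eta)$ terms, so $\E\|P_{T'}G-\widetilde G\|_{\rm tr}=o(N)$. The
operator norm of this difference is at most $2/\eta$. Hence also
$\E\|P_{T'}G-\widetilde G\|_{\rm HS}^2=o(N/\eta)$.

Set $f=(\eta/N)\Tr\Sigma\widetilde G\Sigma\widetilde G^\dagger$. The last two
estimates and Lemma~\ref{law} give
\[
\E_1\E_2|P_{T'}g|^2=f+o(1),\qquad
N^{-1}\im\Tr\Sigma\widetilde G=P_{T'}\E_1\im q_1+o(1)=\im s+o(1).
\]
Finally, we have the exact identity
\[
\frac{\widetilde G-\widetilde G^\dagger}{2i}
=\eta\,\widetilde G\big(1+(T'/k)\,\sigma\Sigma\big)\widetilde G^\dagger .
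\]
Multiplying by $\Sigma/N$ and taking the trace, we find
\[
(T'/k)\,\sigma f\le N^{-1}\im\Tr\Sigma\widetilde G
\le\big((T'/k)\,\sigma+\|\Sigma^{-1}\|\big)f .
\]
Divide by $\im s=\sigma|1+s|^2$, take expectations and use $T'/k\to\tau'$. This
proves the lemma with $C_*=\sup_N\|\Sigma^{-1}\|/\min_J\sigma$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{MV} S. N. Majumdar and P. Vivo, Phys. Rev. Lett. \textbf{108}, 200601
(2012); arXiv:1112.5391.

\bibitem{DM} F. J. Dyson and M. L. Mehta, J. Math. Phys. \textbf{4}, 701 (1963).

\bibitem{Su} Z. Su, Electron. J. Probab. \textbf{11}, 1284 (2006).

\bibitem{MMSV} R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, Phys. Rev. E
\textbf{94}, 032115 (2016); arXiv:1601.03178.

\bibitem{Dal} S. Dallaporta, \emph{Eigenvalue variance bounds for covariance
matrices}, arXiv:1309.6265.

\bibitem{BM} P. Bourgade and K. Mody, Electron. J. Probab. \textbf{24}, no.~96
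(2019).

\bibitem{LS} B. Landon and P. Sosoe, Ann. Appl. Probab. \textbf{30}, 2769 (2020).

\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, \emph{Optimal rigidity and
maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.

\bibitem{BZ} Z. Bai and W. Zhou, Statist. Sinica \textbf{18}, 425 (2008).

\bibitem{MM} R. Ma and T. Misiakiewicz, \emph{The anisotropic local law for sample
covariance matrices under quadratic-form concentration}, arXiv:2609.09440.

\bibitem{Yas} P. Yaskov, \emph{The necessary and sufficient conditions in the
Marchenko-Pastur theorem}, arXiv:1511.02711.

\bibitem{Cha} S. Chatterjee, Ann. Probab. \textbf{47}, 2140 (2019);
arXiv:1706.04290.

\bibitem{Hoe} W. Hoeffding, Ann. Math. Statist. \textbf{19}, 293 (1948).

\bibitem{ES} B. Efron and C. Stein, Ann. Statist. \textbf{9}, 586 (1981).

\bibitem{AS} B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP \textbf{64},
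127 (1986).

\bibitem{SB} J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. \textbf{54},
175 (1995).

\bibitem{SC} J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. \textbf{54},
295 (1995).

\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its
Application} (Academic Press, New York, 1980), Chap.~3.

\bibitem{For} P. J. Forrester, Commun. Math. Phys. \textbf{387}, 215 (2021);
arXiv:2007.07473.

\bibitem{OR} S. O'Rourke, J. Stat. Phys. \textbf{138}, 1045 (2010).

\bibitem{FR} P. J. Forrester and E. M. Rains, in \emph{Random Matrix Models and
Their Applications}, MSRI Publ. \textbf{40} (Cambridge University Press, 2001),
p.~171; arXiv:solv-int/9907008.

\end{thebibliography}

\end{document}
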